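# The Critical Fraction of Active Cyber Defenders for Stochastic Contagion on Networks with Weak Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** An active cyber defender removes malware from its neighbors, but only while it is uninfected itself. The benefit of such defenders has mainly been quantified with well-mixed or mean-field equations. This paper studies the exact Markov process behind the Active Susceptible-Infected-Susceptible (A-SIS) model on finite networks. Let $\beta<\beta_a$ be the infection and cleaning rates per link. For each fraction $x>\beta/\beta_a$, we prove that every graph on $n$ nodes has a set of at most $xn$ defenders for which the expected extinction time is $O(\log n)$, provided that either the self-recovery rate or the minimum degree exceeds a constant independent of the graph. The maximum degree and spectral radius are unrestricted. The ratio is sharp: if $x<\beta/\beta_a$, then on every regular graph of large degree $d$, and for every placement, a full infection survives for a time exponential in $d$. The upper bound rests on a stability theorem for weighted directed networks in which each node's potential cure rate exceeds its total attack rate by a margin, individual links are weak, and self-recovery is not exponentially rare. Without the last condition, the mean-field equations can be globally stable while the process survives for a time exponential in $n$.

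## I. Introduction

A well-connected network helps malware and does nothing for an anti-malware tool that runs on a single machine. In the stochastic SIS model, the standard guarantee of fast extinction requires a recovery rate that grows with the spectral radius of the network [1]. On power-law random graphs, no fixed recovery rate gives a positive epidemic threshold [2], [3], and temporary immunity does not repair this [4].

Active cyber defense is meant to remove this imbalance by letting uninfected nodes clean their neighbors. Xu, Lu and Li [5] introduced a Markov model of it, found that model intractable, and passed to a mean-field approximation. The spectral radius plays no role in their results, and they concluded that active defense cancels the attacker's network advantage. Later studies of its dynamics and control also use deterministic equations [6], [7]. Paarporn and Xu [8] added a feature that matters in practice: only a fraction $x$ of the nodes are defenders. For a well-mixed population with infection rate $\hat\beta$, cleaning rate $\hat\beta_a$ and recovery rate $\alpha$, they proved that the infection vanishes exactly when $\hat\beta\le\alpha+\hat\beta_a x$.

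This paper asks whether a fixed fraction of defenders can protect an arbitrary network under the exact stochastic dynamics, and how large that fraction must be. The question is easy when every node defends and cleaning is faster than infection, since every link between an infected and an uninfected node then favors the defense. Under partial deployment, the malware can capture the defenders of a region and spread there almost unopposed. Moreover, positive correlations make an infected node's defenders more likely to be infected too. The mean-field upper bound available for SIS [9] is therefore lost.

The closest guarantee that we know for general graphs is due to Borgs, Chayes, Ganesh and Saberi [10]. They obtain logarithmic extinction time by giving each node a recovery rate proportional to its degree. That cure cannot be compromised, and it must grow with the degree. Here all nodes have the same recovery rate, and the additional cure comes from nodes that the malware can disable.

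Our proof uses Harris's graphical construction [11] and explores it backward in time with monotone Boolean functions, an idea that goes back to Gray [12]. Approximating such an exploration by a tree is standard in mean-field limits [13], and has been used to prove extinction on lattices [14], [15]. Bounding the number of earlier sites that determine a state also underlies information percolation [16]. Those settings have comparable update rates at all sites. On a general network, a hub can update arbitrarily often before its neighbor updates once. We handle this by relaxing the exploration after a fixed number of generations and restarting it at a stopping time.

**Contributions:** We prove that infection probabilities in the exact A-SIS process decay exponentially, with constants independent of the network, under three local conditions: a margin of cure over attack, weak individual links, and a very mild lower bound on self-recovery (Theorem 3.1). We deduce that any fraction of defenders above $\beta/\beta_a$ can protect every graph once the recovery rate or the minimum degree is large enough. Any smaller fraction fails on every regular graph of large degree (Section IV). In particular, the threshold of [8] is the threshold of the exact process under optimal placement on all regular graphs, in the limit of large degree. Finally, we show that the bound on self-recovery cannot be dropped (Section V).

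## II. The networked A-SIS contagion model

Throughout, $V$ is a set of $n$ nodes. We write $X_v(t)=1$ if node $v$ is infected at time $t$, and $X_v(t)=0$ otherwise. The extinction time $T$ is the first time at which no node is infected. Graphs are simple and undirected, with at least one edge. Their degrees are $d_v$, with minimum $d_{\min}$, maximum $d_{\max}$ and average $\bar d$. We set $\mathrm{vol}(D)=\sum_{v\in D}d_v$.

### A. The SIS process

In the SIS process on a graph, an infected node infects each neighbor at rate $\beta>0$ and recovers at rate $\alpha>0$. The following guarantee is the benchmark for reactive defense.

**Theorem 2.1** ([1]). *Let $\lambda_1$ be the largest adjacency eigenvalue. If $\beta\lambda_1<\alpha$, then $\mathbb E T\le(1+\log n)/(\alpha-\beta\lambda_1)$.*

Some dependence on the graph is unavoidable. For any fixed $\alpha$ and $\beta$, the infection survives for a time exponential in $n$ on a large star or complete graph [1], [2].

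### B. A-SIS: the process with active defenders

Let an infected node $w$ infect $v$ at rate $\beta_{vw}\ge0$, and let an uninfected node $u$ clean $v$ at rate $\gamma_{vu}\ge0$, where $\beta_{vv}=\gamma_{vv}=0$. The state of $v$ changes as follows:

$$
0\to1\ \text{ at rate }\sum_w\beta_{vw}X_w,\qquad
1\to0\ \text{ at rate }\alpha+\sum_u\gamma_{vu}(1-X_u).
\tag{A-SIS}
$$

The total attack rate and the potential cure rate of $v$ are

$$
b_v\triangleq\sum_w\beta_{vw},\qquad q_v\triangleq\alpha+\sum_u\gamma_{vu}.
$$

The main case is a graph with a set $D\subseteq V$ of active defenders. There $\beta_{vw}=\beta$ if $w\sim v$, $\gamma_{vu}=\beta_a$ if $u\sim v$ and $u\in D$, and all other rates vanish. The equations of [8] are the large-population limit on the complete graph, with $\beta=\hat\beta/n$ and $\beta_a=\hat\beta_a/n$.

We construct the process from independent Poisson processes on the whole time axis, independent of $X(0)$. The process $X$ uses only the events at positive times. There are three kinds of *events at $v$*:

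- an *attack* from $w$, at rate $\beta_{vw}$, replaces $X_v$ by $X_v\vee X_w$;
- a *cleaning* from $u$, at rate $\gamma_{vu}$, replaces $X_v$ by $X_v\wedge X_u$;
- a *recovery*, at rate $\alpha$, replaces $X_v$ by $0$.

All three maps are nondecreasing. Adding cleanings, or turning cleanings into recoveries, can therefore only decrease $X(t)$.

## III. Stability analysis of the stochastic A-SIS dynamics

Let $m(t)\triangleq\max_v\mathbb P(X_v(t)=1)$.

**Definition 1.** The process is *$(C,\sigma)$-stable* if $m(t)\le Ce^{-\sigma\alpha t}m(0)$ for all $t\ge0$ and every law of $X(0)$.

Stability gives $\mathbb P(T>t)\le nCe^{-\sigma\alpha t}$, and hence

$$
\mathbb ET\le\frac{1+\log(Cn)}{\sigma\alpha}
\tag{1}
$$

from every initial state. It also rules out amplification. If one uniformly chosen node is infected initially, then $m(0)=1/n$, so the expected number of infected nodes at time $t$ is at most $Ce^{-\sigma\alpha t}$.

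**Theorem 3.1.** *For each $\theta\in(0,1)$ there are constants $\delta_0,\sigma,C>0$, depending only on $\theta$, with the following property. Suppose that for some $\delta\in(0,\delta_0]$ and all $v,w\in V$,*

$$
b_v\le\theta q_v,\tag{A1}
$$

$$
\max\{\beta_{vw},\gamma_{vw}\}\le\delta q_v,\tag{A2}
$$

$$
\gamma_{vw}\le\alpha\exp\!\big((1-\theta)^2/(8\delta)\big).\tag{A3}
$$

*Then (A-SIS) is $(C,\sigma)$-stable.*

Condition (A2) is what we mean by *weak links*. The theorem needs no symmetry or connectivity, and the ratios $q_v/q_w$ and $q_v/\alpha$ may be arbitrarily large.

To see where (A1) comes from, consider the mean-field equations

$$
\dot y_v=(1-y_v)\sum_w\beta_{vw}y_w-y_v\Big(\alpha+\sum_u\gamma_{vu}(1-y_u)\Big).
\tag{2}
$$

At a largest coordinate, (A1) gives

$$
\dot y_v\le y_v\big[(1-y_v)(b_v-q_v)-\alpha y_v\big]\le-(1-\theta)\alpha y_v.
\tag{3}
$$

Thus $\max_v y_v$ is a Lyapunov function, the network form of the max-separable function used in [8]. Section V shows that (A1) alone does not suffice for the exact process.

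The proof first bounds the infection probability of one node by the probability that $k$ nodes are infected together. It then shows that the latter is a very small multiple of the former, up to a term from the initial condition.

For the rest of this section, assume (A1)–(A3) and put

$$
\rho\triangleq(1-\theta)/2,\qquad \vartheta\triangleq1-\rho=\theta+\rho,\qquad\lambda\triangleq\sigma\alpha,
$$

where $0<\sigma\le\rho$. For $A\subseteq V$, let $P_A(s)$ be the probability that every node of $A$ is infected at time $s$. Fix a horizon $t_1<\infty$ and define

$$
M_j\triangleq\sup_{0\le s\le t_1}\ \max_{|A|=j}\ e^{\lambda s}P_A(s),
$$

with $M_j=0$ for $j>n$. These numbers are finite. We must prove that $M_1\le Cm(0)$.

### A. Reduction to joint infections

**Lemma 3.1.** *For every $k\ge1$, we have $\rho^{k}M_1\le M_k+k\,m(0)+k^2\delta M_1$.*

*Proof.* Let $|A|=j$ and $q_A=\sum_{v\in A}q_v$. We bound each contribution to $\dot P_A$ from events at a node $v\in A$.

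An attack from $w$ contributes at most $\beta_{vw}P_{(A\setminus\{v\})\cup\{w\}}$. The probability here is at most $e^{-\lambda s}M_j$ if $w\notin A$, and at most $e^{-\lambda s}M_1$ if $w\in A$.

A cleaning from $u$ contributes $\gamma_{vu}(P_{A\cup\{u\}}-P_A)$. Here $P_{A\cup\{u\}}$ is at most $e^{-\lambda s}M_{j+1}$ if $u\notin A$, and at most $e^{-\lambda s}M_1$ if $u\in A$. Recovery contributes $-\alpha P_A$.

Summing and using (A1) and (A2), we get, for $s\le t_1$,

$$
\dot P_A\le-q_AP_A+e^{-\lambda s}q_A\big(\theta M_j+M_{j+1}+2j\delta M_1\big).
$$

Since $\lambda\le\sigma q_A$ and $P_A(0)\le m(0)$, integration gives

$$
(1-\sigma)M_j\le m(0)+\theta M_j+M_{j+1}+2j\delta M_1.
$$

Hence $\rho M_j\le M_{j+1}+m(0)+2j\delta M_1$. Iterate for $j=1,\dots,k-1$ and use $\rho<1$. ∎

### B. A relaxed backward exploration

Fix integers $k,L\ge1$, a set $A$ of $k$ nodes and a time $t\le t_1$. Put $N\triangleq k2^L$. We read the events backward from time $t$ and maintain a Boolean formula in variables $(y_u)_{u\in V}$.

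The formula is a tree of AND and OR gates. Each leaf is either a constant, $0$ or $1$, or a pair $(B,\ell)$. The pair consists of a nonempty set $B\subseteq V$ and a *depth* $\ell\le L$, and it has the value $\prod_{u\in B}y_u$. At depths below $L$, the set $B$ is a singleton. The initial formula is $F_0=\bigwedge_{v\in A}(\{v\},0)$.

On meeting an event at $v$, update every leaf $(B,\ell)$ with $v\in B$ as follows.

| Event at $v$ | If $\ell<L$ | If $\ell=L$ |
|---|---|---|
| recovery | $0$ | $0$ |
| cleaning from $u$ | $(\{v\},\ell+1)\wedge(\{u\},\ell+1)$ | $(B\cup\{u\},L)$ |
| attack from $w$ | $(\{v\},\ell+1)\vee(\{w\},\ell+1)$ | $(B\setminus\{v\},L)$, or $1$ if $B=\{v\}$ |

Let $F_r$ be the formula after all events in $[t-r,t]$ have been read. It has at most $N$ leaves.

Every entry of the table is an exact substitution, except for an attack at depth $L$. That entry replaces $y_v\vee y_w$ by $1$, which can only increase the formula. By induction over the events,

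$$
\prod_{v\in A}X_v(t)\le F_r\big(X((t-r)-)\big),\qquad 0\le r\le t,
\tag{4}
$$

where $X(0-)=X(0)$.

Let $\tau$ be the first $r$ with $F_r(\mathbf 0)=1$, and let $\zeta$ be the first $r$ at which all leaves are constants. The value $F_r(\mathbf 0)$ is nondecreasing in $r$ and can change only at an attack. If $\tau<\infty$, then $\tau\le\zeta$.

**Lemma 3.2.** *Let $\Gamma\triangleq N2^{L+1}$. Then*

$$
e^{\lambda t}P_A(t)\le(N+1)\big(\mathbb P(\tau<\infty)+2\sigma\Gamma\big)M_1+N\Gamma\,m(0).
$$

*Proof.* Suppose a formula $F$ satisfies $F(\mathbf 0)=0$. Form a set $S$ by choosing, with a fixed rule, one node from each nonconstant leaf. If $y$ vanishes on $S$, all nonconstant leaves vanish, and so $F(y)=0$. Thus

$$
F(y)\le\sum_{u\in S}y_u,\qquad |S|\le N.
\tag{5}
$$

On $\{\tau\le t\}$, the event at time $t-\tau$ is an attack, say from $w$. Let $r\uparrow\tau$ in (4) and apply (5) to $F_{\tau-}$. This gives

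$$
\prod_{v\in A}X_v(t)\le\sum_{u\in S}X_u(t-\tau)\le\sum_{u\in S\cup\{w\}}X_u((t-\tau)-).
$$

The time $\tau$ is a stopping time for the reversed Poisson processes, and $S$ and $w$ are known at that time. By the strong Markov property, the events before $t-\tau$ form fresh Poisson processes, independent also of $X(0)$. Each term in the last sum therefore has conditional expectation at most $m(t-\tau)\le e^{-\lambda(t-\tau)}M_1$.

On $\{\tau>t\}$, the formula $F_t$ is zero if $\zeta\le t$. Otherwise we apply (5) to $F_t$, which is independent of $X(0)$. Together, the two cases give

$$
e^{\lambda t}P_A(t)\le(N+1)M_1\,\mathbb E[e^{\lambda\tau};\tau<\infty]+N\,m(0)\,e^{\lambda t}\,\mathbb P(\zeta>t).
\tag{6}
$$

It remains to bound $\zeta$. Follow a leaf from one of the $k$ initial leaves, using a prescribed sequence of $L$ left or right choices. There are $N$ such prescriptions. Below depth $L$, the followed leaf is replaced at rate at least $\alpha$. At depth $L$, it becomes constant at rate at least $\alpha$. Its time to become constant is thus stochastically dominated by a sum of $L+1$ independent exponential variables of rate $\alpha$. Summing over the prescriptions gives $\mathbb Ee^{\alpha\zeta/2}\le\Gamma$.

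Since $\sigma\le1/2$, it follows that $e^{\lambda t}\mathbb P(\zeta>t)\le\Gamma$. Convexity gives $e^{\lambda\zeta}-1\le2\sigma(e^{\alpha\zeta/2}-1)$, so

$$
\mathbb E[e^{\lambda\tau};\tau<\infty]\le\mathbb P(\tau<\infty)+2\sigma\Gamma.
$$

Substitute these two bounds into (6). ∎

### C. The exploration rarely ends at one

We first show that a leaf with a large set is unlikely to become the constant $1$. Define

$$
\kappa(\delta)\triangleq\sup_{j>\rho/\delta}\ je^{-\rho j/2},
$$

which tends to $0$ as $\delta\to0$.

**Lemma 3.3.** *A leaf $(B,L)$ eventually becomes the constant $1$ with probability at most $\vartheta^{|B|}+\kappa(\delta)$.*

*Proof.* The leaf evolves by itself as a Markov chain. Each $v\in B$ leaves the set at rate $b_v$, adds $u$ to it at rate $\gamma_{vu}$, and turns the leaf into $0$ at rate $\alpha$. Identify the constant $1$ with $B=\emptyset$.

Let $g(B)=\vartheta^{|B|}+\kappa$, and let $g$ vanish at the constant $0$. Write $j=|B|$ and $\gamma_v(B)=\sum_{u\in B}\gamma_{vu}$. The contribution of $v\in B$ to the drift of $g$ is

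$$
\begin{aligned}
&b_v\rho\vartheta^{j-1}-\big(q_v-\alpha-\gamma_v(B)\big)\rho\vartheta^j-\alpha(\vartheta^j+\kappa)\\
&\qquad\le\rho\vartheta^{j-1}\big(\gamma_v(B)-\rho q_v\big)-\alpha\kappa,
\end{aligned}
$$

where we used $b_v-\vartheta q_v\le-\rho q_v$.

If $j\le\rho/\delta$, then (A2) gives $\gamma_v(B)\le\rho q_v$, and the contribution is nonpositive. If $j>\rho/\delta$, then (A3) gives

$$
\gamma_v(B)\le j\alpha e^{\rho^2/(2\delta)}\le j\alpha e^{\rho j/2}.
$$

Since $\rho\vartheta^{j-1}\le\vartheta^j\le e^{-\rho j}$, the contribution is then at most $\alpha(je^{-\rho j/2}-\kappa)\le0$.

Hence $g$ is a nonnegative supermartingale along the chain. The claim follows from $g(\emptyset)\ge1$. ∎

Next define

$$
f(p)\triangleq\frac{\theta(2p-p^2)+p^2}{1+\theta},\qquad p_L\triangleq\theta,\qquad p_\ell\triangleq f(p_{\ell+1})\quad(0\le\ell<L).
$$

For $0<p\le\theta$ we have $f(p)/p\le1-(1-\theta)^2/(1+\theta)$. Therefore $p_0\to0$ as $L\to\infty$.

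**Lemma 3.4.** *For every integer $R\ge2$,*

$$
\mathbb P(\tau<\infty)\le p_0^k+N\big(\vartheta^R+\kappa(\delta)\big)+2N^2R(1+R2^R)\delta.
$$

*Proof.* Call a leaf of depth $L$ *retired* from the first moment its set has $R$ elements, whatever happens to it afterwards. Call the other nonconstant leaves, and the nodes in their sets, *open*. There are at most $NR$ open nodes.

A *step* is an event at an open node. A *collision* is a step that is an attack or a cleaning from an open node. We follow the steps until the first collision, or until no open leaf remains. Before a collision, the open leaves have disjoint sets, so each step affects exactly one open leaf. Given the past and the node $v$ at which the next step occurs, that step is an attack with probability

$$
\frac{b_v}{b_v+q_v}\le\frac{\theta}{1+\theta}<\frac12.
\tag{7}
$$

*Collisions are unlikely.* At most $N$ steps occur at leaves of depth below $L$. At most $N$ leaves of depth $L$ are ever created. For each of them, $R$ consecutive steps without an attack suffice to retire it, make it constant, or cause a collision. By (7), it receives at most $R2^R$ steps in expectation.

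The expected total number of steps is therefore at most $N(1+R2^R)$. By (A2), each step is a collision with conditional probability at most $2NR\delta$. So a collision occurs with probability at most $2N^2R(1+R2^R)\delta$.

*A supermartingale.* Assign independent auxiliary values to the leaves. Retired leaves get the value $0$, and other constant leaves keep their values. An open leaf $(B,\ell)$ gets the value $1$ with probability $p_\ell^{|B|}$. Let $\Psi$ be the probability that the formula evaluates to $1$ under this assignment, and set $\Psi=0$ upon a collision. Initially $\Psi=p_0^k$.

As a function of the probability assigned to any one leaf, $\Psi$ is nonnegative, nondecreasing and affine. Consider a step at the open leaf $(B,\ell)$.

- If $\ell<L$, put $p=p_{\ell+1}$. An attack replaces the probability $p_\ell$ by $2p-p^2$, and any other event replaces it by at most $p^2$. By (7), the mean is at most $f(p)=p_\ell$.
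- If $\ell=L$, put $j=|B|$. An attack replaces $\theta^j$ by $\theta^{j-1}$, and any other event replaces it by at most $\theta^{j+1}$. The mean is at most $(\theta\cdot\theta^{j-1}+\theta^{j+1})/(1+\theta)=\theta^j$.

Setting $\Psi=0$ at a collision only lowers the outcome. Thus $\Psi$ is a supermartingale, whatever the order in which the leaves receive their steps. Consequently, with probability at most $p_0^k$, no collision occurs and the final formula equals $1$ when its retired leaves are set to $0$.

*Retired leaves.* Outside the two events just bounded, $\tau<\infty$ requires some retired leaf to end as the constant $1$. Apply Lemma 3.3 at each retirement time and take a union bound. This has probability at most $N(\vartheta^R+\kappa(\delta))$. ∎

### D. Proof of Theorem 3.1

Choose $L$ so that $p_0\le\rho/2$. Then choose $k$ so that $(k2^L+1)2^{-k}\le1/8$. This fixes $N$ and $\Gamma$, and gives $(N+1)p_0^k\le\rho^k/8$.

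Next choose $R$ large, and then $\delta_0$ and $\sigma\le\rho$ small, so that for all $\delta\le\delta_0$ we have $k^2\delta\le\rho^k/4$ and

$$
(N+1)\Big[N\big(\vartheta^R+\kappa(\delta)\big)+2N^2R(1+R2^R)\delta+2\sigma\Gamma\Big]\le\rho^k/8.
$$

All of these choices depend only on $\theta$. Lemmas 3.2 and 3.4 now give

$$
M_k\le\tfrac14\rho^kM_1+N\Gamma\,m(0),
$$

which also holds trivially if $k>n$. Lemma 3.1 then yields

$$
\rho^kM_1\le\tfrac12\rho^kM_1+(N\Gamma+k)\,m(0).
$$

So $M_1\le Cm(0)$ with $C=2(N\Gamma+k)\rho^{-k}$. Since the horizon $t_1$ was arbitrary, the theorem follows. ∎

## IV. Optimal deployment of active defenders

We return to graphs with per-link rates $\beta$ and $\beta_a$. An operator can afford to equip a fraction $x$ of the network and must choose the set $D$.

**Theorem 4.1.** *Fix $\theta\in(0,1)$, $x\in(0,1]$ and $K\ge1$. There are $\varepsilon\in(0,1]$ and $\Lambda$ depending only on $(\theta,x,K)$, and $C,\sigma>0$ depending only on $\theta$, such that the following holds. Let a graph and rates satisfy*

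$$
\beta d_{\max}\le\theta(\alpha+\beta_axd_{\max}),
\tag{8}
$$

$$
\max\{\beta,\beta_a\}\le\varepsilon(\alpha+\beta_ad_{\min}),\qquad\beta_a\le K\alpha.
\tag{9}
$$

1. *Some set $D$ with $|D|\le xn$ makes the process $(C,\sigma)$-stable.*
2. *If $d_{\min}\ge\Lambda\log(2d_{\max})$, some set $D$ with $\mathrm{vol}(D)\le x\,\mathrm{vol}(V)$ does so.*
3. *If $d_{\min}\ge\Lambda\log n$, a set containing each node independently with probability $x$ does so with probability at least $1-1/n$.*

*Proof.* We use sampling followed by repair, as in the classical construction of dominating sets [17]. Put $\eta=(1-\theta)/4$ and $c=\eta^2x/2$. Choose $d_1\ge1$ so that $de^{-cd}\le\eta x$ for all $d>d_1$, and require $\varepsilon\le\eta/d_1$.

Let $D_0$ contain each node independently with probability $(1-\eta)x$. Call $v$ *exposed* if $d_v>d_1$ and fewer than $(1-2\eta)xd_v$ of its neighbors lie in $D_0$. By the Chernoff bound, this has probability at most $e^{-cd_v}$. Let $D$ consist of $D_0$ and all neighbors of exposed nodes.

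We claim that, for every outcome and every node $v$,

$$
q_v\ge(1-2\eta)(\alpha+\beta_axd_v).
\tag{10}
$$

For $d_v>d_1$ this holds by construction. If $d_v\le d_1$, then $d_{\min}\le d_1$, so (9) gives $\beta_a\le2\varepsilon\alpha$. Hence $\beta_axd_v\le2\eta\alpha$, and (10) follows from $q_v\ge\alpha$.

By linearity, (8) remains true with $d_v$ in place of $d_{\max}$. So (10) gives (A1) with $\theta'=\theta/(1-2\eta)<1$. It also gives $q_v\ge\frac x2(\alpha+\beta_ad_{\min})$, so (A2) holds with $\delta=2\varepsilon/x$. Take $\varepsilon$ small enough that $\delta\le\delta_0(\theta')$ and $K\le\exp((1-\theta')^2/(8\delta))$. Theorem 3.1 then applies to $D$ and to each of its supersets.

For part 1, note that

$$
\mathbb E|D|\le(1-\eta)xn+\sum_{v:\,d_v>d_1}d_ve^{-cd_v}\le xn.
$$

For part 2, each node lies in $D\setminus D_0$ with probability at most $d_{\max}e^{-cd_{\min}}$. This is at most $\eta x$ for large $\Lambda$, and then $\mathbb E\,\mathrm{vol}(D)\le x\,\mathrm{vol}(V)$.

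For part 3, take $\Lambda\ge2/c$. With probability at least $1-ne^{-cd_{\min}}\ge1-1/n$, no node is exposed and $D=D_0$. A sample with probability $x$ can be coupled to contain $D_0$. ∎

The placement needs no global knowledge of the graph. Each node tosses a coin, and each exposed node recruits its neighbors. The next result is a converse that applies to all placements.

**Theorem 4.2.** *Let $\theta\in(0,1)$. Consider any graph and any set $D$ such that $\mathrm{vol}(D)\le x\,\mathrm{vol}(V)$ and $\alpha+\beta_ax\bar d\le\theta\beta\bar d$. Start with all nodes infected, and put*

$$
\psi(t)\triangleq\big(1+2(\alpha+\beta_ad_{\max})t\big)e^{-(1-\theta)^2\bar d/64}.
$$

*Then $\mathbb P(T\le t)\le\psi(t)$, and*

$$
\frac1{\mathrm{vol}(V)}\sum_vd_v\,\mathbb P(X_v(t)=1)\ge\frac{(1-\theta)^2}{24}-\psi(t).
$$

*Proof.* Define $\rho$ and $\vartheta$ as in Section III, and let $z=\rho\bar d/4$. Let $\phi$ maximize

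$$
Q(\phi)=\vartheta\beta\sum_v\sum_{w\sim v}\phi_v\phi_w-\sum_vq_v\phi_v^2-2\beta z\sum_v\phi_v
$$

over $[0,1]^V$. Since $\sum_vq_v=\alpha n+\beta_a\mathrm{vol}(D)\le\theta\beta\bar dn$, we have $Q(\phi)\ge Q(\mathbf 1)\ge\rho\beta\bar dn/2$. Also $Q(\phi)\le\beta\sum_vd_v\phi_v$. Therefore

$$
\sum_vd_v\phi_v\ge\tfrac12\rho\,\mathrm{vol}(V).
\tag{11}
$$

Whenever $\phi_v>0$, maximality gives $\partial Q/\partial\phi_v\ge0$, that is,

$$
\vartheta\beta\sum_{w\sim v}\phi_w\ge q_v\phi_v+\beta z.
\tag{12}
$$

In particular, $\sum_w\phi_w\ge z$.

Turn every cleaning into a recovery. This produces an SIS process $Y\le X$ with recovery rates $q_v$. Let $\mathcal L$ be its generator. Define $\mu$ by $e^{-2\mu}=\vartheta$, so that $\mu\ge\rho/2$ and $e^\mu\le\sqrt2$. Put $Z(y)=\sum_v\phi_vy_v$ and $H=e^{-\mu Z}$. For $0\le a\le\mu$ we have $e^a-1\le ae^\mu$ and $1-e^{-a}\ge ae^{-\mu}$. Hence

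$$
\mathcal LH(y)\le\mu e^\mu H(y)\sum_{v:\,y_v=1,\ \phi_v>0}\Big[q_v\phi_v-\vartheta\beta\sum_{w\sim v,\ y_w=0}\phi_w\Big].
$$

By (12), each bracket is at most $\beta(Z-z)$. So $\mathcal LH\le0$ when $Z\le z$. When $Z>z$, discard the negative terms and use $ae^{-a}\le e^{-a/2}$ to get

$$
\mathcal LH\le2(\alpha+\beta_ad_{\max})e^{-\mu z/2}.
$$

Since $H(\mathbf 0)=1$, Dynkin's formula shows that, from any initial state $y$,

$$
\mathbb P_y(Y(t)=\mathbf 0)\le e^{-\mu Z(y)}+2(\alpha+\beta_ad_{\max})\,t\,e^{-\mu z/2}.
\tag{13}
$$

We have $\mu z/2\ge(1-\theta)^2\bar d/64$, so taking $y=\mathbf 1$ proves the first claim.

The attack rates are symmetric. Reversing time in the construction of $Y$ therefore shows that $\mathbb P_{\mathbf 1}(Y_v(t)=1)$ equals the probability that $Y$, started from $v$ alone, survives to time $t$. This is the usual self-duality [11]. By (13), that probability is at least

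$$
1-e^{-\mu\phi_v}-\psi(t)\ge\rho\phi_v/3-\psi(t).
$$

Average with weights $d_v$ and apply (11) to obtain the second claim. ∎

Together, the two theorems identify the critical fraction.

**Corollary 4.1.** *Fix $0<\beta<\beta_a$ and $x\in(0,1]$.*

1. *Suppose $x>\beta/\beta_a$. There are $\alpha_0,C,\sigma>0$ such that, for every $\alpha\ge\alpha_0$, every graph has a set of at most $xn$ defenders that makes the process $(C,\sigma)$-stable. In particular, (1) holds. For any fixed $\alpha>0$, the same is true of all graphs whose minimum degree exceeds a constant depending only on $\alpha,\beta,\beta_a,x$.*
2. *Suppose $x<\beta/\beta_a$, and fix any $\alpha>0$. There are $c,d_0>0$ such that, on every $d$-regular graph with $d\ge d_0$ and for every set of at most $xn$ defenders, the process started with all nodes infected satisfies $\mathbb P(T\le e^{cd})\le e^{-cd}$.*

*Proof.* In part 1, condition (8) holds on every graph with $\theta=\beta/(x\beta_a)$. Condition (9) holds with $K=1$ if $\alpha\ge\beta_a/\varepsilon$. It holds with $K=\max\{1,\beta_a/\alpha\}$ if $d_{\min}\ge1/\varepsilon$. For part 2, apply Theorem 4.2 with any $\theta\in(x\beta_a/\beta,1)$ and $d$ large. ∎

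On complete graphs, part 2 gives survival for a time exponential in $n$. Thus no fixed recovery rate can make up for a fraction below $\beta/\beta_a$.

If cost is measured by $\mathrm{vol}(D)$, regularity is not needed. By Theorems 4.1(2) and 4.2, the critical value of $\mathrm{vol}(D)/\mathrm{vol}(V)$ is $\beta/\beta_a$ along every sequence of graphs with $d_{\min}/\log(2d_{\max})\to\infty$.

**Example 1.** Take a $d$-regular graph with $\beta=\hat\beta/d$ and $\beta_a=\hat\beta_a/d$, where $\hat\beta,\hat\beta_a,\alpha,x>0$ are fixed and $d$ is large. If $\hat\beta<\alpha+\hat\beta_ax$, Theorem 4.1 gives a stabilizing set of at most $xn$ defenders. If $\hat\beta>\alpha+\hat\beta_ax$, Theorem 4.2 shows that under every such placement, starting from full infection, the expected infected fraction stays bounded away from zero for a time exponential in $d$. The well-mixed threshold of [8] thus governs the exact process, with no expansion assumption and no relation between $d$ and $n$.

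**Example 2.** Fix any $\alpha,\beta_a>0$ and any $x\in(0,1]$, however small. Take $\varepsilon$ from Theorem 4.1 with $\theta=1/2$ and $K=1$, and let $\beta_a'=\min\{\beta_a,\varepsilon\alpha\}$. For $\beta\le x\beta_a'/2$, conditions (8) and (9) hold on every graph with cleaning rate $\beta_a'$. Raising that rate to $\beta_a$ only helps. So any positive fraction of suitably placed defenders gives a positive epidemic threshold, uniformly over all graphs. This includes the power-law graphs on which the SIS threshold is zero [2], [3].

## V. Failure of the mean-field criterion

By (3), condition (A1) alone makes the mean-field equations globally exponentially stable. In the exact process, however, nodes that defend one another can all be infected at once. They then stay infected until one of them recovers by itself.

**Theorem 5.1.** *Fix $\theta\in(0,1)$, an integer $h\ge2$, and $0<\alpha\le\frac{\theta}{32h}(\theta/8)^h$. Split $n=Jh$ nodes into $J$ groups of size $h$. Let $\beta_{vw}=\theta/n$ for all $v\ne w$. Let $\gamma_{vu}=1/(h-1)$ for distinct nodes in the same group, and $\gamma_{vu}=0$ otherwise. Then (A1) holds, and (A2) holds with $\delta=1/(h-1)$. Nevertheless, there is $c=c(\theta,h)>0$ such that, starting with all nodes infected,*

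$$
\mathbb P(T\le t)\le(1+4nt)e^{-cn}.
$$

*Proof.* Conditions (A1) and (A2) follow from $b_v\le\theta$ and $q_v=1+\alpha$.

Put $a=8/\theta$, $g(j)=(a^j-1)/(a^h-1)$ and $\nu=\theta a^{-h}/4$. Let $W$ be the sum of $g(j)$ over the groups, where $j$ is the number of infected nodes in the group.

Suppose that $J/2\le W\le3J/4$. Convexity gives $g(j)\le j/h$, so at least $n/2$ nodes are infected. A group with $j<h$ then gains an infection at rate at least $\theta(h-j)/2$, and loses one at rate at most $2(h-j)$. Its contribution to the drift of $W$ is at least

$$
(h-j)\big(g(j+1)-g(j)\big)\Big(\frac\theta2-\frac2a\Big)\ge\nu.
$$

A fully infected group contributes at least $-\alpha h\ge-\nu/8$. At least $J/4$ groups are not fully infected, so the drift of $W$ is at least $J\nu/8$.

The jumps of $W$ have size at most $1$ and total rate at most $2n$. Let $\mu=\nu/(16h)$ and $H=e^{-\mu(W-J/2)}$. Since $e^{-s}\le1-s+s^2$ for $|s|\le1$, the drift of $H$ in the above range is at most

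$$
H\big(-\mu J\nu/8+2n\mu^2\big)=0.
$$

When $W>3J/4$, the drift of $H$ is at most $4ne^{-\mu J/4}$.

Stop the process when $W$ first falls below $J/2$. This happens no later than extinction, and at that moment $H\ge1$. Initially $H=e^{-\mu J/2}$, so Dynkin's formula gives the claim with $c=\mu/(4h)$. ∎

At the largest permitted $\alpha$, these networks satisfy $\gamma_{vu}\le\alpha e^{C'/\delta}$ for a constant $C'$ depending only on $\theta$. Since $h$ is arbitrary, (A3) is the best possible condition of its form, apart from the constant in the exponent.

## VI. Conclusion

When individual links are weak and self-recovery is not exponentially rare, active defense removes the advantage that malware draws from connectivity. This holds for the exact stochastic process, even though only some nodes defend and the defenders can be compromised. With a large enough recovery rate or minimum degree, any fraction of defenders above $\beta/\beta_a$ can be placed to give logarithmic extinction time on every graph. Any smaller fraction fails on every regular graph of large degree.

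Three questions remain open here. The constant $\delta_0$ that we obtain is very small when $\theta$ is close to $1$, and we do not know its true order. We have not treated the critical case $x=\beta/\beta_a$. We also have not determined the least number of defenders needed on a given irregular graph.
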